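# Take the Reciprocal: A Short Proof That Regularized Weighting Generalizes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Vainsencher, Mannor and Xu (2017) proved that their regularized weighting loss generalizes from a sample whose size is quadratic in a typical loss and only logarithmic in the largest one. Their proof analyzes the optimal weights in detail and strengthens a concentration inequality of Kutin. We give a proof that needs neither step. After a shift and a rescaling, the *reciprocal* of the loss changes by at most $1/n$ when one of $n$ data points is replaced, whatever the sample and however large the outliers. This follows from the Cauchy–Schwarz inequality, and the ordinary McDiarmid inequality then yields the full theorem with better constants. We also give a short proof of their linear convergence theorem.

## 1. Introduction

This paper revisits the statistical guarantee for *regularized weighting*, a method for learning from data that contain gross outliers. The method scores a model by its smallest weighted loss, with a quadratic penalty for departing from uniform weights. The main theorem of Vainsencher, Mannor and Xu (2017, Theorem 11), henceforth VMX, says that this score concentrates uniformly over all models whose typical losses are small. The size of the outliers enters the sample complexity only through its logarithm.

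The difficulty is that the score is not stable on every sample. If all points are outliers, replacing one of them by an inlier can change the score by almost the whole range of the loss. VMX therefore work on samples with many inliers. They solve for the optimal weights, bound them from above and below, locate their support, and track their motion when a point is replaced. The stability they obtain holds only with high probability, so they also need an inequality of Kutin (2002), whose dependence on the range they have to improve.

We show that a change of variable removes the difficulty, because the reciprocal of the normalized score is stable on every sample. Our results are as follows.

**Sample complexity:** We prove Theorem 11 of VMX under slightly weaker hypotheses and with twelve times the exponential rate (Theorem 4). The optimal weights are never computed or estimated. The only probabilistic result we quote is the classical bounded differences inequality.

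**Iteration complexity:** To cover both principal guarantees of VMX, we also prove their Theorem 5 on linear convergence (Theorem 3). This part is independent of the first and stays closer to the original argument.

Section 2 introduces the loss and the two properties we use. Sections 3 and 4 state the convergence and generalization theorems. Section 5 discusses earlier work and the sources of our ideas, and Section 6 concludes. The proofs are in the appendices; Appendices A and C together form the whole proof of the main theorem.

### Technical prelude

A sample $x_1,\dots,x_n\in\mathcal X$ is represented by its empirical distribution $\mu$. Following VMX, we use the normalized inner product $\langle \mathbf a,\mathbf b\rangle=n^{-1}\sum_i a_ib_i$ and its norm $\|\cdot\|$. Weights belong to
$$\triangle=\{\mathbf w\in\mathbb R^n:\ w_i\ge0\text{ for all }i,\ \langle \mathbf w,\mathbf 1\rangle=1\}.$$
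On this set $\|\mathbf w-\mathbf 1\|^2=\|\mathbf w\|^2-1$. A model $m\in\mathcal M$ has a measurable loss $\ell(m,\cdot)$ and a loss vector $\ell^m=(\ell(m,x_i))_{i=1}^n$.

**McDiarmid's inequality** (McDiarmid, 1989). *Let $F$ be a measurable real function of $n$ independent random variables, and suppose that replacing any one argument changes $F$ by at most $1/n$. Then for $t>0$, each of the events $\{F-\mathbb EF\ge t\}$ and $\{F-\mathbb EF\le -t\}$ has probability at most $e^{-2nt^2}$.*

## 2. Formulation

For $\beta>0$, the regularized weighting loss is
$$\mathcal L_\beta(m;\mu)=\min_{\mathbf w\in\triangle}\big\{\langle \mathbf w,\ell^m\rangle+\beta\|\mathbf w-\mathbf 1\|^2\big\}.\tag{1}$$
For the statistical analysis we put $\rho^m=\min_{x\in\mathcal X}\ell(m,x)$ and measure losses above $\rho^m$ in units of $\beta$. With $z_i=(\ell(m,x_i)-\rho^m)/\beta\ge0$, we have
$$\mathcal L_\beta(m;\mu)=\rho^m-\beta+\beta\,G(\mathbf z),\qquad\text{where}\quad G(\mathbf z)=\min_{\mathbf w\in\triangle}\big\{\langle \mathbf w,\mathbf z\rangle+\|\mathbf w\|^2\big\}.\tag{2}$$
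The following facts about $G$ are proved in Appendix A.

**Proposition 1** *Let $\mathbf z,\mathbf z'\in[0,\infty)^n$.*

*(P1) Size: $G(\mathbf z)\ge1$. If a fraction $q>0$ of the entries of $\mathbf z$ are at most $b$, then $G(\mathbf z)\le b+1/q$.*

*(P2) Stability of the reciprocal: if $\mathbf z$ and $\mathbf z'$ differ in only one entry, then*
$$\left|\frac1{G(\mathbf z)}-\frac1{G(\mathbf z')}\right|\le\frac1n.$$

One may think of $1/G$ as a soft version of the fraction of inliers. If $k\ge 1$ entries of $\mathbf z$ vanish and the others tend to infinity, then $1/G(\mathbf z)$ tends to $k/n$. Property (P2) says that $1/G$ is always as stable as such a fraction, and the example shows that the constant $1/n$ is optimal.

## 3. Linear convergence

In this section the sample is fixed and omitted from the notation, and $\mathcal M$ carries a metric $d_{\mathcal M}$. Let $R(m)$ be the unique minimizing weight vector in (1). As in VMX, a subroutine is given that returns, for each $\mathbf w\in\triangle$, a model $S(\mathbf w)\in\arg\min_{m\in\mathcal M}\langle\mathbf w,\ell^m\rangle$. The Reweighting-Minimization algorithm iterates the map $T(m)=S(R(m))$.

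For $A\subset\mathcal X$, let $\triangle_A$ be the set of weights that vanish on the data outside $A$. Let $\chi_A\circ\mathbf a$ be the vector $\mathbf a$ with its entries for those data set to zero.

**Definition 2** *A pair $(M,A)$, with $M\subset\mathcal M$ nonempty and closed, is a* scope *at $\beta$ if $T(M)\subset M$ and $R(M)\subset\triangle_A$. The problem is $g$-*determined *if*
$$d_{\mathcal M}(m^1,m^2)\le g\|\mathbf w^1-\mathbf w^2\|$$
*whenever $\mathbf w^j\in\triangle_A$ and $m^j\in\arg\min_{m\in\mathcal M}\langle \mathbf w^j,\ell^m\rangle$ for $j=1,2$. It has $f$-*Lipschitz losses *if*
$$\|\chi_A\circ(\ell^{m^1}-\ell^{m^2})\|\le f\,d_{\mathcal M}(m^1,m^2)\qquad\text{for all }m^1,m^2\in M.$$

**Theorem 3** (VMX, Theorem 5) *Let $(M,A)$ be a scope at $\beta$ on which the problem is $g$-determined and has $f$-Lipschitz losses. If $\beta>fg$, then $\mathcal L_\beta$ has exactly one minimizer $m^*$ on $M$, and*
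$$d_{\mathcal M}\big(T^k(m^0),m^*\big)\le2^{-k}d_{\mathcal M}(m^0,m^*)\qquad\text{for all }m^0\in M,\ k\ge0.$$

The proof is in Appendix B.

## 4. Sample complexity for generalization

Now let $\mu$ and $\mu'$ be the empirical distributions of two independent samples, each consisting of $n$ independent draws from a distribution $\nu$. Assume that $\ell(m,x)-\rho^m\le B$ for all $m$ and $x$. Models are compared in the distance $d_{\mathcal X}(m,m')=\sup_{x}|\ell(m,x)-\ell(m',x)|$. The models with small typical loss form the classes
$$\mathcal M_p^{\nu,b}=\big\{m\in\mathcal M:\ P_{x\sim\nu}\big(\ell(m,x)-\rho^m<b\big)>p\big\}.$$

An *$\varepsilon$-net* is a set of models such that every model is within distance $\varepsilon$ of one of them. VMX assume a cover of $\mathcal M$ by at most $(CB/\varepsilon)^d$ balls of diameter $\varepsilon$. The centers of these balls form an $\varepsilon$-net, and would also do so for balls of radius $\varepsilon$. Write $h(x)=x\log x$.

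**Theorem 4** *Let $0<\varepsilon<\beta$, $s=\varepsilon/(16\beta)$ and $p\ge2/3$. Suppose that $(\mathcal M,d_{\mathcal X})$ has an $\varepsilon$-net of size at most $(CB/\varepsilon)^d$, and that*
$$n>\max\Big\{2s^{-2}\log\frac{B}{24\beta},\ \ 3h(4s^{-2}+3)\Big\}.\tag{3}$$
*Then, except with probability at most*
$$3\,(CB/\varepsilon)^d\exp\Big(-\frac{n\varepsilon^2}{384\,\beta^2}\Big),\tag{4}$$
*every $m\in\mathcal M^{\nu,\beta-\varepsilon}_{p+s}$ satisfies*
$$\big|\mathcal L_\beta(m;\mu)-\mathbb E_{\mu'}\mathcal L_\beta(m;\mu')\big|\le3\varepsilon.$$

**Remark 5** *Theorem 11 of VMX has the same condition (3), the same class of models and the same accuracy $3\varepsilon$. It requires $p\ge2/3+n^{-1}+s$, and its failure probability is (4) with $20$ in place of $3$ and $8\cdot24^2=4608$ in place of $384$. It is therefore contained in Theorem 4.*

The proof is in Appendix C. For a fixed model, $1/G$ concentrates by (P2). If the typical loss is small, then $G$ is at most a constant with high probability by (P1), so $G$ concentrates as well. At this stage $B$ is needed only to bound the contribution of the exceptional samples to the expectation. Those samples are exponentially rare, which explains the logarithm in (3).

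## 5. Related work

The closest work is VMX, and we know of no other proof of their sample complexity theorem. We keep the outer frame of their argument: treat one model, use the event that two thirds of its losses are small, and take a union bound over a net. What we replace is the core, as the table shows. Numbers in the middle column refer to their paper.

| Step | VMX | This paper |
|---|---|---|
| Optimal weights | Explicit formula, support, upper and lower bounds (Lemmas 13–16) | Not analyzed; (P1) tests one feasible vector |
| Replacing a point | Perturbation of the threshold, then four kinds of error terms; valid on good samples (Proposition 24) | One Cauchy–Schwarz inequality; valid on all samples |
| Concentration | A strengthening of Kutin's theorem (Theorem 27), derived from two further results of Kutin | McDiarmid's inequality |

Kutin (2002), Combes (2015) and Warnke (2016) extend McDiarmid's inequality to functions that are stable only on typical inputs. Using one of the later results in place of Kutin's would still leave the stability of $\mathcal L_\beta$ to be proved. Property (P2) supplies the stability and also makes these extensions unnecessary.

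As a function of the losses, (1) is the monotone mean–variance functional of Maccheroni et al. (2009). By duality it is also an inverted optimized certainty equivalent in the sense of Lee et al. (2020). Their uniform convergence bound grows at least linearly with the range of the loss, so it does not give Theorem 4. Adapting that approach would call for the dual formula and an argument confining the dual variable to an interval of length $O(\beta)$; we need neither. More recently, Futami and Fujisawa (2026) studied the stability of objectives defined by optimizing over weights. Their reweighting examples concern adversarial weights and losses in $[0,1]$.

The reciprocal has two precedents. First, with an entropic penalty in (1) one obtains the tilted empirical risk, whose generalization is studied by Aminian et al. (2025). An exponential transform turns that risk into an empirical mean of bounded variables. For the quadratic penalty the reciprocal plays a similar role, although it is not an empirical mean. Second, $G(\mathbf z)$ is the least energy of a probability vector for the nonnegative kernel $(z_i+z_j)/2+n\delta_{ij}$. Thus $1/G$ is a capacity in the sense of potential theory (Fuglede, 1960), and our proof of (P2) is a finite version of the classical argument that capacity is subadditive. Our contribution is to apply it to $\mathcal L_\beta$.

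For Theorem 3, composing Lipschitz bounds to obtain a contraction is the idea of VMX. We replace their construction of modified loss vectors by the standard addition of two optimality conditions. We also obtain the minimizer from compactness, so completeness of $\mathcal M$ is not used.

## 6. Conclusion

The generalization guarantee for regularized weighting follows from one deterministic fact: a single data point moves the reciprocal of the normalized loss by at most $1/n$. This fact requires no assumption on the number or size of the outliers. The assumption of a small typical loss is needed only to pass from the reciprocal back to the loss.

## Appendix A. Proof of Proposition 1

**(P1).** For $\mathbf w\in\triangle$ we have $\langle\mathbf w,\mathbf z\rangle\ge0$ and $\|\mathbf w\|^2\ge1$, so $G(\mathbf z)\ge1$. For the upper bound, put weight $1/q$ on the $qn$ specified entries and zero elsewhere. This vector lies in $\triangle$ and has $\langle\mathbf w,\mathbf z\rangle\le b$ and $\|\mathbf w\|^2=1/q$.

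**(P2).** Suppose the vectors differ in entry $i$. Let $\mathbf w$ attain $G(\mathbf z)$, put $t=w_i/n\in[0,1]$, and let $\mathbf v$ be $\mathbf w$ with entry $i$ set to zero. Then
$$G(\mathbf z)=\langle\mathbf v,\mathbf z'\rangle+\|\mathbf v\|^2+tz_i+nt^2.$$
If $t<1$, then $\mathbf v/(1-t)\in\triangle$, and testing this vector in $G(\mathbf z')$ gives
$$(1-t)^2G(\mathbf z')\le(1-t)\langle\mathbf v,\mathbf z'\rangle+\|\mathbf v\|^2\le G(\mathbf z)-nt^2.$$
These inequalities also hold for $t=1$, when $\mathbf v=0$. By Cauchy–Schwarz,
$$1=\big((1-t)+t\big)^2\le\big((1-t)^2G(\mathbf z')+nt^2\big)\Big(\frac1{G(\mathbf z')}+\frac1n\Big)\le G(\mathbf z)\Big(\frac1{G(\mathbf z')}+\frac1n\Big).$$
Hence $1/G(\mathbf z)-1/G(\mathbf z')\le1/n$. Exchanging $\mathbf z$ and $\mathbf z'$ completes the proof. ■

## Appendix B. Proof of linear convergence

**Step 1: $T$ contracts $M$.** For $j=1,2$, let $m^j\in M$ have loss vector $\ell^j$ and weights $\mathbf w^j=R(m^j)\in\triangle_A$. First-order optimality in (1) gives
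$$\langle\ell^1+2\beta(\mathbf w^1-\mathbf 1),\,\mathbf w^2-\mathbf w^1\rangle\ge0,\qquad\langle\ell^2+2\beta(\mathbf w^2-\mathbf 1),\,\mathbf w^1-\mathbf w^2\rangle\ge0.$$
Adding these, and using that both weight vectors vanish outside $A$, we get
$$2\beta\|\mathbf w^1-\mathbf w^2\|^2\le\langle\chi_A\circ(\ell^1-\ell^2),\,\mathbf w^2-\mathbf w^1\rangle\le f\,d_{\mathcal M}(m^1,m^2)\,\|\mathbf w^1-\mathbf w^2\|.$$
Since the problem is $g$-determined and $\beta>fg$,
$$d_{\mathcal M}\big(T(m^1),T(m^2)\big)\le g\|\mathbf w^1-\mathbf w^2\|\le\tfrac12\,d_{\mathcal M}(m^1,m^2).\tag{5}$$

**Step 2: a minimizer exists.** For $m\in M$, testing the weights $R(m)$ in $\mathcal L_\beta(T(m))$ gives
$$\mathcal L_\beta(T(m))-\mathcal L_\beta(m)\le\langle R(m),\,\ell^{T(m)}-\ell^m\rangle\le0.\tag{6}$$
In the same way, using $\|\mathbf w^2\|\le\sqrt n$,
$$\mathcal L_\beta(m^1)-\mathcal L_\beta(m^2)\le\langle\mathbf w^2,\chi_A\circ(\ell^1-\ell^2)\rangle\le\sqrt n\,f\,d_{\mathcal M}(m^1,m^2),$$
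so $\mathcal L_\beta$ is continuous on $M$. The map $S$ is $g$-Lipschitz on the compact set $\triangle_A$, and $M$ is closed. Thus $K=S(\triangle_A)\cap M$ is compact, and it contains $T(M)$. The loss $\mathcal L_\beta$ attains its minimum over $K$, and by (6) this is also its minimum over $M$.

**Step 3: uniqueness and rate.** If $m^*$ is any minimizer on $M$, then (6) holds with equality throughout at $m^*$. So both $m^*$ and $T(m^*)$ minimize $m\mapsto\langle R(m^*),\ell^m\rangle$ over $\mathcal M$. The $g$-determined property, applied with two equal weight vectors, gives $T(m^*)=m^*$. By (5), $T$ has at most one fixed point in $M$, and each iteration at least halves the distance to it. This proves Theorem 3. ■

## Appendix C. Proof of sample complexity

### C.1. A single model

**Lemma 6** *Let $\varepsilon,\beta,s,n$ be as in Theorem 4, and suppose that the model $m$ satisfies $P_{x\sim\nu}(\ell(m,x)-\rho^m\le2\beta)\ge2/3+s$. Then*
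$$P\Big(\big|\mathcal L_\beta(m;\mu)-\mathbb E_{\mu'}\mathcal L_\beta(m;\mu')\big|>\varepsilon\Big)\le3e^{-2ns^2/3}.$$

**Proof** Write $G=G(\mathbf z)$ as in (2), and let $q$ be the fraction of indices with $z_i\le2$, so that $\mathbb Eq\ge2/3+s$. Call a sample *good* if
$$q\ge\frac23\qquad\text{and}\qquad\Big|\frac1G-\mathbb E\frac1G\Big|\le\frac{3s}5.$$
Replacing one data point changes $q$ by at most $1/n$, and by (P2) the same holds for $1/G$. By McDiarmid's inequality, a sample fails to be good with probability at most
$$e^{-2ns^2}+2e^{-18ns^2/25}\le3e^{-2ns^2/3}.$$

By (P1), a good sample has $G\le2+3/2=7/2$. Therefore the values $G,G'$ at any two good samples satisfy
$$|G-G'|=GG'\,\Big|\frac1G-\frac1{G'}\Big|\le\frac{49}4\cdot\frac{6s}5\le15s.$$
Also by (P1), every sample has $1\le G\le1+B/\beta$, so any two values differ by at most $B/\beta$. Fixing a good sample and averaging over the other sample, we obtain
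$$|G-\mathbb EG|\le15s+\frac B\beta\cdot3e^{-2ns^2/3}.\tag{7}$$

The first condition in (3) says that $B/\beta<24e^{ns^2/2}$. The second implies $ns^2>12\log(4s^{-2})$, that is, $e^{-ns^2/6}<s^4/16$. Since $s<1/16$, the last term of (7) is less than
$$72\,e^{-ns^2/6}<\tfrac92s^4<s.$$
So every good sample has $|G-\mathbb EG|\le16s=\varepsilon/\beta$, and the lemma follows from (2). ■

### C.2. Proof of Theorem 4

Take the given net and keep only the elements that lie within $\varepsilon$ of some model in $\mathcal M^{\nu,\beta-\varepsilon}_{p+s}$. Let $c$ be such an element and $m$ such a model. Then $\rho^c\ge\rho^m-\varepsilon$, and so
$$\ell(c,x)-\rho^c\le\ell(m,x)-\rho^m+2\varepsilon\qquad\text{for all }x.$$
With $\nu$-probability greater than $p+s\ge2/3+s$, the right side is less than $\beta+\varepsilon<2\beta$. Hence Lemma 6 applies to $c$. Since $2s^2/3=\varepsilon^2/(384\beta^2)$, a union bound shows that, except with probability at most (4), all retained elements satisfy
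$$\big|\mathcal L_\beta(c;\mu)-\mathbb E_{\mu'}\mathcal L_\beta(c;\mu')\big|\le\varepsilon.\tag{8}$$

Every $m\in\mathcal M^{\nu,\beta-\varepsilon}_{p+s}$ is within $\varepsilon$ of a retained $c$. For every sample and every $\mathbf w\in\triangle$ we then have $|\langle\mathbf w,\ell^m-\ell^c\rangle|\le\varepsilon$. So $\mathcal L_\beta(m;\cdot)$ and $\mathcal L_\beta(c;\cdot)$ differ by at most $\varepsilon$ on every sample, and hence also in expectation. Combining these two bounds with (8) gives the accuracy $3\varepsilon$. ■
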